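\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Sharp Sample Thresholds for Estimating\\ Quantum R\'enyi and Tsallis Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading constant in the sample complexity of quantum R\'enyi and Tsallis entropy estimation. Fix a non-integer order $\alpha$, let the dimension $d$ tend to infinity, and let $\eps\le1$ be the additive error.
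\begin{itemize}
\item For $0<\alpha<1$, both entropies have sample complexity $(c_\alpha+o(1))\,d^{1+1/\alpha}/(\eps^{1/\alpha}\log^2d)$.
\item For $\alpha>1$, R\'enyi entropy has sample complexity $(c_\alpha+o(1))\,d^2/(\eps^{1/\alpha}\log^2d)$.
\end{itemize}
These statements hold whenever the usual $\eps^{-2}$ term is of lower order and, for R\'enyi entropy, $\eps=o(\log^{-2\alpha}d)$. The constant $c_\alpha$ is an explicit expression in Bernstein's constant and one universal number $\gamma\in[0.949,1]$, defined by an extremal problem in conformal mapping. The upper bounds of Chen and Wang (2026) and the lower bounds of Wang (2026) had located these complexities up to polylogarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}

The number of samples needed to estimate an entropy is a basic quantity in statistics. For the Shannon entropy of a distribution on $d$ points, its order was found in \cite{JVHW15,WY16} by polynomial approximation. For the von Neumann entropy of a $d$-dimensional state, it was recently shown to be $\Theta\big(\frac{d^2}{\eps\log^2d\,(1+\eps\log^2d)}+\frac{\log^2d}{\eps^2}\big)$ \cite{CGW26,Wan26}.

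This paper concerns the quantum R\'enyi and Tsallis entropies
\[
\mathrm S^{\mathrm R}_\alpha(\rho)=\frac{\log F}{1-\alpha},\qquad
\mathrm S^{\mathrm T}_\alpha(\rho)=\frac{F-1}{1-\alpha},\qquad F=\tr(\rho^\alpha).
\]
The sample complexity is the least $n$ for which some measurement of $\rho^{\otimes n}$ has error at most $\eps$ with probability at least $2/3$, for every state $\rho$ on $\C^d$. Improving on \cite{AISW20}, Chen and Wang \cite[Theorem 1.1]{CW26} proved the following upper bounds.
\begin{itemize}
\item \textbf{R\'enyi entropy.} $O(d^{1+1/\alpha}/\eps^{1/\alpha}+M)$ for $0<\alpha<1$ and $O(d^2/\eps^{1/\alpha}+M)$ for non-integer $\alpha>1$, where $M=d^{|1-1/\alpha|}/\eps^2$.
\item \textbf{Tsallis entropy.} $O(d^{1+1/\alpha}/\eps^{1/\alpha}+M)$ for $0<\alpha<1$, where $M=d^{2-2\alpha}/\eps^2$.
\end{itemize}
Wang \cite{Wan26} proved lower bounds that agree with these up to polylogarithmic factors. We lower the first term of each bound by a factor $\log^2d$ and find its exact coefficient. Two constants enter the answer.

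The first is \emph{Bernstein's constant}
\[
\beta=\beta_{2\alpha}=\inf\Big\{\sup_{t\in\R}\big||t|^{2\alpha}-g(t)\big| : g\text{ entire of exponential type at most }1\Big\}.
\]
It is finite, and positive for non-integer $\alpha$ \cite{Ber38,Lub07}. For example, $\beta_1=0.280169\ldots$ \cite{VC85}.

The second comes from the unknown eigenbasis. For a finite measure $\mu$ on $[0,\infty]$, put
\[
V_\mu(s)=\int_{(0,\infty)}\frac{t^2}{|s^2-t^2|^2}\,\mathrm d\mu(t),\qquad s\in\C.
\]
If $V_\mu(0)>1$, let $U_\mu$ be the component of the open set $\{V_\mu>1\}$ that contains $0$. It is symmetric in both axes. It is also simply connected, because $V_\mu$ decreases in $|\im s|$. For a simply connected domain $U\ne\C$ containing $0$, let $h(U)$ be the number $h$ for which some conformal map $\chi$ of $U$ onto the strip $\{|\im s|<h\}$ has $\chi(0)=0$ and $\chi'(0)=1$. Thus $h(U)$ is $\pi/4$ times the conformal radius of $U$ at $0$. Define
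\[
\gamma=\sup\big\{4h(U_\mu)^2:\ \mu\text{ a finitely supported probability measure on }(0,\infty),\ V_\mu(0)>1\big\}.
\]
Fact~\ref{fact:gamma} shows that $0.949<\gamma\le1$. All logarithms are natural.

\begin{theorem}[Sharp thresholds for quantum R\'enyi and Tsallis entropies]\label{thm:main}
Consider R\'enyi entropy of a fixed non-integer order $\alpha>0$, or Tsallis entropy of a fixed order $0<\alpha<1$. Let $d\to\infty$, let $\eps=\eps(d)\in(0,1]$, let $M$ be as above, and put
\[
N=\begin{cases}
\dfrac{\gamma\,\alpha}{4(1+\alpha)^{1+1/\alpha}}\Big(\dfrac{\beta_{2\alpha}}{1-\alpha}\Big)^{1/\alpha}\cdot\dfrac{d^{1+1/\alpha}}{\eps^{1/\alpha}\log^2d},&0<\alpha<1,\\[3ex]
\dfrac{\gamma\,(\alpha-1)^{1-2/\alpha}\beta_{2\alpha}^{1/\alpha}}{16\alpha}\cdot\dfrac{d^2}{\eps^{1/\alpha}\log^2d},&\alpha>1.
\end{cases}
\]
\begin{itemize}
\item[(a)] The sample complexity is $O(N+M)$.
\item[(b)] Suppose that $M=o(N)$ and, for R\'enyi entropy, that $\eps=o(\log^{-2\alpha}d)$. Then the sample complexity is $(1+o(1))N$. More precisely, fix $c\in(0,1)$. With $(1+c)N$ samples, some estimator succeeds with probability $1-o(1)$ on every state. With $(1-c)N$ samples, every estimator succeeds with probability at most $1/2+o(1)$ on some state.
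\end{itemize}
\end{theorem}

The condition $M=o(N)$ holds automatically if $\alpha\le1/2$ or $\eps\ge d^{-1/2}$. For instance, for every $\eps\le1$, Tsallis entropy of order $1/2$ has sample complexity
\[
\Big(\frac{4\gamma\beta_1^2}{27}+o(1)\Big)\frac{d^3}{\eps^2\log^2d},\qquad 0.0110<\frac{4\gamma\beta_1^2}{27}<0.0117.
\]
Table~\ref{tab} compares the results. We have no closed form for $\gamma$, and we do not determine the constant outside the range in (b). In particular, R\'enyi entropy at constant $\eps$ is covered only by (a). Our estimator uses a finite list obtained by compactness, and we make no claim about its running time.

\begin{table}[t]
\centering
\caption{Sample complexity in the range of Theorem~\ref{thm:main}(b). Here $c_\alpha$ is the coefficient in $N$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Entropy & Upper bound \cite{CW26} & Lower bound \cite{Wan26} & This paper\\
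\midrule
Both, $\alpha<1$ & $O\Big(\dfrac{d^{1+1/\alpha}}{\eps^{1/\alpha}}\Big)$ & $\widetilde\Omega\Big(\dfrac{d^{1+1/\alpha}}{\eps^{1/\alpha}}\Big)$ & $(c_\alpha+o(1))\dfrac{d^{1+1/\alpha}}{\eps^{1/\alpha}\log^2d}$\\[2.5ex]
R\'enyi, $\alpha>1$ & $O\Big(\dfrac{d^2}{\eps^{1/\alpha}}\Big)$ & $\widetilde\Omega\Big(\dfrac{d^2}{\eps^{1/\alpha}}\Big)$ & $(c_\alpha+o(1))\dfrac{d^2}{\eps^{1/\alpha}\log^2d}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

\paragraph{Notation and basic facts.}
Write $L=\log d$. Constants may depend on $\alpha$ and on any object fixed before $d\to\infty$. For a partition $\lambda$, let $f^\lambda$ be the dimension of the corresponding representation of the symmetric group, and let $s_\lambda$ be the Schur polynomial. For a list $y$ of complex numbers, put
\[
P_y(\lambda)=e^{-\sum_iy_i}\,\frac{f^\lambda}{|\lambda|!}\,s_\lambda(y).
\]
For a matrix $Z$, we write $P_Z$ for $P_y$ with $y$ the list of its eigenvalues. If $y$ is the spectrum of $n\rho$, then $P_y$ is the law of weak Schur sampling on $\mathrm{Poi}(n)$ copies of $\rho$. In that case we set
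\[
t_i=\sqrt{y_i/d},\qquad \mu_y=\frac1d\sum_{i=1}^d\delta_{t_i},\qquad\text{so that}\qquad F=(d/n)^\alpha\sum_it_i^{2\alpha}.
\]
Let $\mathcal M$ be the compact space of probability measures on $[0,\infty]$ with the weak topology. For $\mu\in\mathcal M$, let $\theta_1,\theta_2,\theta_3$ be the masses of $\{0\}$, $(0,\infty)$ and $\{\infty\}$. Over all such triples,
\begin{equation}\label{eq:AB}
A_\alpha:=\max\theta_1\theta_2^\alpha=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}},\qquad
B_\alpha:=\max\theta_1\theta_2^\alpha\theta_3^{\alpha-1}=\frac{\alpha^\alpha(\alpha-1)^{\alpha-1}}{(2\alpha)^{2\alpha}}\quad(\alpha>1).
\end{equation}
Put $\Delta=\beta d\,\big(\gamma d/(4nL^2)\big)^\alpha$. The definition of $N$ is equivalent to
\begin{equation}\label{eq:N}
(N/n)^\alpha\,|1-\alpha|\,\eps=\begin{cases}A_\alpha\Delta,&\alpha<1,\\ B_\alpha d^{\alpha-1}\Delta,&\alpha>1.\end{cases}
\end{equation}
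The identities $|s^2-t^2|^2=(|s|^2-t^2)^2+4t^2(\im s)^2$ and $\frac{2t}{s^2-t^2}=\frac1{s-t}-\frac1{s+t}$ give
\begin{equation}\label{eq:kernel}
\Big|\frac t{s^2-t^2}\Big|\le\frac1{2|\im s|},\qquad \int_{\im s=h}\Big|\frac t{s^2-t^2}\Big|^2|\mathrm ds|\le\frac\pi h\qquad(t\ge0,\ h>0).
\end{equation}

\begin{fact}\label{fact:gamma}
We have $\pi^2/(6\sqrt3)\le\gamma\le1$. If $\mu((0,\infty))=m$ and $V_\mu(0)>1$, then $4h(U_\mu)^2\le\gamma m$. Finitely supported measures of mass $m$ come arbitrarily close to this bound.
\end{fact}

\begin{proof}
By the Schwarz lemma, $h$ is monotone under inclusion. For a probability measure, \eqref{eq:kernel} gives $U_\mu\subset\{|\im s|<1/2\}$, so $\gamma\le1$. For $\mu=\delta_{1/\sqrt3}$, the domain $U_\mu$ is the preimage under $s\mapsto s^2$ of the disc $|z-1/3|<1/\sqrt3$. This disc has conformal radius $2/(3\sqrt3)$ at $0$, and the conformal radius of $U_\mu$ is the square root of that number. This gives the lower bound.

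Multiplying the mass by $m$ and dilating $t$ by $\sqrt m$ dilates $U_\mu$ by $\sqrt m$. This settles finitely supported measures. For general $\mu$, take finitely supported $\mu_k$ of mass $m$ that converge weakly to $\mu$ on $(0,\infty)$. If $s_k\to s$, then $\liminf V_{\mu_k}(s_k)\ge V_\mu(s)$. So every compact subset of $U_\mu$ eventually lies in $U_{\mu_k}$, and $h(U_\mu)\le\liminf h(U_{\mu_k})$.
\end{proof}

\paragraph{The upper bound.}
Both bounds rest on an isometry from $L^2(P_y)$ into the holomorphic functions of a complex Gaussian matrix (Lemma~\ref{lem:iso}). It shows that $\sum_i\varphi(t_i)$ has an unbiased estimator whose variance is governed by the size of $\varphi$ just outside the region $\{V_{\mu_y}>1\}$. We can afford size nearly $d$ there. After a conformal change of variable, this allows frequencies up to $L/h(U_{\mu_y})$ near the singularity of $|t|^{2\alpha}$. Each of the $\theta_1d$ eigenvalues near zero then contributes bias at most about $\beta(\gamma\theta_2/(4L^2))^\alpha$. The region depends on the state, so the estimator first locates $\mu_y$ coarsely and then chooses $\varphi$.

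\paragraph{The lower bound.}
We use $\theta_2d$ known eigenvalues as a screen, with a nearly extremal distribution $\mu$. The main step (Lemma~\ref{lem:screen}) shows that $\|P_y\|_1$ stays bounded when one further, \emph{complex}, entry $ds^2$ is added, for any $s\in U_\mu$. Hence the data depend analytically on each remaining eigenvalue throughout the region that limited the upper bound. The same screen hides $\theta_1d$ random eigenvalues at once. A last group of eigenvalues carries the trace.

\subsection{Related work}

Polynomial approximation and its dual, moment matching, are standard for non-smooth functionals \cite{LNS99,JVHW15,WY16}. Cai and Low \cite{CL11} obtained an exact minimax constant involving $\beta_1$ for the $\ell_1$ norm of a bounded Gaussian mean. In those models the coordinates are observed independently, so there is no screen.

Quantum estimators that use unbiased estimates of $\tr p(\rho)$ for polynomials $p$ appear in \cite{PSTW26,BST26,CGW26}. The last two papers bound the variance through a quantum Hoeffding decomposition, and Lemma~\ref{lem:var} is a Poissonized relative of their bounds. Near-quadratic lower bounds built from Haar-random states are due to \cite{Wan26,FOW26}.

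The region $\{V_\mu>1\}$ is an analogue of Biane's domain for free convolution \cite{Bia97}. Lemma~\ref{lem:iso} combines Bargmann's space \cite{Bar61} with the known orthogonality of Schur polynomials of Gaussian matrices (see \cite{FR09}). The link between noncommutative polynomials and determinants of linear pencils, used in Lemma~\ref{lem:det}, is also known (see \cite{JR25}).

\section{The Upper Bound}

Put $\Sigma=\tr(\rho^{2\alpha-1})$ if $\alpha>1/2$, and $\Sigma=0$ otherwise. The upper bounds in Theorem~\ref{thm:main} follow from one estimate for $F$.

\begin{theorem}[Estimating the power trace]\label{thm:upper}
Fix $\eta>0$. There is an estimator $\widehat F$ using $\mathrm{Poi}(n)$ copies such that, for every $\kappa\ge1$, with probability $1-O(\kappa^{-2})-o(1)$,
\[
|\widehat F-F|\le(A_\alpha+\eta)\Delta+\kappa\sqrt{\Sigma/n}.
\]
This holds as $d\to\infty$, uniformly in $\rho$, $n$ and $\kappa$. If $\alpha>1$ and $n/d^2\to\infty$, the factor $A_\alpha+\eta$ may be replaced by $(B_\alpha+\eta)d^{\alpha-1}F$.
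\end{theorem}

\subsection{The estimator}

Call $\varphi$ \emph{admissible} if it is even, entire of exponential type, and real on $\R$. Then $\varphi(s)=p(ds^2)$ for an entire function $p(z)=\sum_ka_kz^k$ with $\sup_kk!|a_k|<\infty$. Define
\[
\widehat\varphi(\lambda)=a_0d+\sum_{k=1}^{|\lambda|}a_k\frac{|\lambda|!}{(|\lambda|-k)!}\,\frac{\mathrm{ch}_\lambda(k)}{f^\lambda},
\]
where $\mathrm{ch}_\lambda(k)$ is the character of $\lambda$ at a $k$-cycle. This statistic grows at most like $2^{|\lambda|}$. The Frobenius formula $\sum_{|\lambda|=m}\mathrm{ch}_\lambda(k)s_\lambda(Z)=\tr(Z^k)(\tr Z)^{m-k}$ gives
\begin{equation}\label{eq:unbiased}
\sum_\lambda\widehat\varphi(\lambda)P_Z(\lambda)=\tr p(Z)\qquad(Z\in\C^{d\times d}),
\end{equation}
with absolute convergence. In particular, $\widehat\varphi$ has mean $\sum_i\varphi(t_i)$ under $P_y$.

A function has \emph{bandwidth} $b$ if its Fourier transform is supported in $[-b,b]$. Let $\mathcal S_b$ be the space of even real Schwartz functions of bandwidth $b$. Fix $K\in\mathcal S_{1/2}$ whose Fourier transform equals $1$ near $0$, and put
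\[
\varphi_0=|\cdot|^{2\alpha}*K,\qquad R(t)=|t|^{2\alpha}-\varphi_0(t).
\]
The Paley--Wiener bounds $|K(s)|\le C_k(1+|s|)^{-k}e^{|\im s|/2}$ show that $\varphi_0$ is admissible of bandwidth $1/2$, and that
\begin{equation}\label{eq:phi0}
|\varphi_0'(s)|\le C(1+|s|)^{\max(2\alpha-1,0)}e^{|\im s|/2}.
\end{equation}
The kernel $K$ has integral $1$, and its other moments vanish. By Taylor's formula, the continuous function $R$ therefore decays faster than every power of $|t|$.

The smooth part $\varphi_0$ and the singular part $R$ are handled by the next two lemmas. They are proved in Sections~\ref{sec:var} and~\ref{sec:local}.

\begin{lemma}[Fixed functions]\label{lem:fixed}
Let $\varphi$ be a fixed admissible function with $|\varphi'(s)|\le C(1+|s|)^ae^{C|\im s|}$, where $a\ge0$. Then $\Var\widehat\varphi=O\big(d^{-1}\sum_i(1+t_i)^{2a}\big)$.
\end{lemma}

\begin{lemma}[Local estimate]\label{lem:local}
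Let $\mu\in\mathcal M$ and $\eta_0>0$. There are a neighbourhood $\mathcal N_\mu$ of $\mu$, a constant $c_0>0$, and admissible functions $\varphi_\mu=\varphi_{\mu,d}$ such that, for large $d$ and all $y$ with $\mu_y\in\mathcal N_\mu$,
\[
\Big|\sum_i(R-\varphi_\mu)(t_i)\Big|\le(\theta_1\theta_2^\alpha+\eta_0)\,\beta\Big(\frac\gamma4\Big)^\alpha\frac d{L^{2\alpha}},\qquad \Var\widehat\varphi_\mu\le d^{2-c_0}.
\]
\end{lemma}

Fix a small $\eta_0>0$. After shrinking $\mathcal N_\mu$, we may assume that for some finite $T_\mu$,
\begin{equation}\label{eq:tail}
\mu'([T_\mu,\infty])<\theta_3+\eta_0\qquad\text{for all }\mu'\in\mathcal N_\mu.
\end{equation}
The union of the spaces $\mathcal S_b$ is dense in the even part of $C_0(\R)$. So there are a finite subset $\mathcal G_\mu$ of this union and a number $r_\mu>0$ such that $\mathcal N_\mu$ contains the set
\[
\Big\{\mu':\ \Big|\int g\,\mathrm d(\mu'-\mu)\Big|<3r_\mu\text{ for all }g\in\mathcal G_\mu\Big\}.
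\]
The corresponding sets with $r_\mu$ in place of $3r_\mu$ form an open cover of $\mathcal M$. Let $\mathcal L$ be the list of centres of a finite subcover. It depends only on $\alpha$ and $\eta_0$. The estimator is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{$\mathsf{AdaptivePowerTrace}(\rho,d,\alpha,n)$}\label{alg}
\begin{algorithmic}[1]
\State Apply weak Schur sampling to $\mathrm{Poi}(n)$ copies of $\rho$, and call the outcome $\lambda$.
\State Take the first $\mu\in\mathcal L$ with $|\widehat g(\lambda)/d-\int g\,\mathrm d\mu|<2r_\mu$ for all $g\in\mathcal G_\mu$. If none exists, take any $\mu\in\mathcal L$.
\State \Return $\widehat F=(d/n)^\alpha\big(\widehat\varphi_0(\lambda)+\widehat\varphi_\mu(\lambda)\big)$, clipped to the interval between $1$ and $d^{1-\alpha}$.
\end{algorithmic}
\end{algorithm}

\subsection{Main proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
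By Lemma~\ref{lem:fixed}, each of the finitely many statistics $\widehat g$ has variance $O(1)$. So with probability $1-o(1)$, the selected $\mu$ satisfies $\mu_y\in\mathcal N_\mu$. Apply Lemma~\ref{lem:local} and Chebyshev's inequality, with a union bound over those $\mu\in\mathcal L$ for which $\mu_y\in\mathcal N_\mu$. With probability $1-o(1)$, the selected $\mu$ also satisfies
\[
(d/n)^\alpha\Big|\widehat\varphi_\mu-\sum_iR(t_i)\Big|\le(\theta_1\theta_2^\alpha+2\eta_0)\Delta.
\]
By Lemma~\ref{lem:fixed} and \eqref{eq:phi0}, the variance of $(d/n)^\alpha\widehat\varphi_0$ is $O((d/n)^{2\alpha}+\Sigma/n)$. Since $(d/n)^\alpha=o(\Delta)$, this statistic is within $\eta_0\Delta+\kappa\sqrt{\Sigma/n}$ of its mean with probability $1-O(\kappa^{-2})-o(1)$. Clipping cannot increase the error, so
\[
|\widehat F-F|\le(\theta_1\theta_2^\alpha+3\eta_0)\Delta+\kappa\sqrt{\Sigma/n}.
\]
Together with \eqref{eq:AB}, this proves the first claim.

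Now let $\alpha>1$ and $n/d^2\to\infty$. The eigenvalues of $\rho$ with $t_i<T_\mu$ sum to at most $T_\mu^2d^2/n=o(1)$. By \eqref{eq:tail}, there are at most $(\theta_3+\eta_0)d$ others. H\"older's inequality gives
\[
1\le(1+o(1))(\theta_3+\eta_0)^{\alpha-1}d^{\alpha-1}F.
\]
The second claim follows from \eqref{eq:AB} when $\eta_0$ is small enough.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
As in \cite{CW26}, we bound $\Sigma$ by comparing norms. For $1/2<\alpha<1$, H\"older's inequality gives $\Sigma\le d^{2-2\alpha}$ and $\Sigma\le d^{1/\alpha-1}F^{2-1/\alpha}$. For $\alpha>1$ we have $\Sigma\le F^{2-1/\alpha}$. Since $F\ge\min(1,d^{1-\alpha})$, it follows that $\Sigma\le M\eps^2$ in the Tsallis case and $\Sigma\le M\eps^2F^2$ in the R\'enyi case.

For Tsallis entropy it suffices to estimate $F$ with additive error $(1-\alpha)\eps$. For R\'enyi entropy, relative error $1-e^{-|1-\alpha|\eps}$ suffices. For (a), take $\kappa$ to be a large constant and $n$ a large multiple of $N+M$, and use \eqref{eq:N}.

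For (b), take $n=(1+c/2)N$ and $\kappa=(N/M)^{1/4}$. If $\alpha>1$, then $n/d^2\asymp(\eps L^{2\alpha})^{-1/\alpha}\to\infty$. By Theorem~\ref{thm:upper} and \eqref{eq:N}, with probability $1-o(1)$ the relevant additive or relative error is at most
\[
(1+O(\eta))(1+c/2)^{-\alpha}|1-\alpha|\eps+o(\eps).
\]
This suffices when $\eta$ is small, since $\eps\to0$ in the R\'enyi case. Finally, abort if the Poisson variable exceeds $n+n^{2/3}$. This has probability $o(1)$.
\end{proof}

\subsection{Proof of the local estimate}\label{sec:local}

Fix $h\in(\sqrt{\gamma\theta_2}/2,1)$ and $b\in[1,1/h)$. By Lemma~\ref{lem:bern}, we can choose $h$, $b$ and $g\in\mathcal S_b$ so that $\|R-g\|_\infty$ is arbitrarily close to $\beta(\gamma\theta_2/4)^\alpha$. Take the contour $\Gamma$ and the function $\chi$ given by Lemma~\ref{lem:conf} for $\mu$ and $h$. Put
\[
\psi(s)=L^{-2\alpha}g(L\chi(s))\,e^{-\sqrt L\,s^2},\qquad R_L(t)=L^{-2\alpha}R(Lt).
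\]
On $|\im s|\le3$ we have $|\psi(s)|\le d^{O(1)}e^{-(\re s)^2}$. Hence the Fourier transform of $\psi$ at $\xi$ is at most $d^{O(1)}e^{-3|\xi|}$ in absolute value. Define $\psi^\flat$ by restricting this transform to $[-L^2,L^2]$. Then $\psi-\psi^\flat$ and its derivative have size $d^{O(1)}e^{-L^2}$, both uniformly on $|\im s|\le1$ and in $L^2(\Gamma)$. Set
\[
\varphi_\mu=R-R_L+\psi^\flat.
\]
The function $R(t)-R_L(t)=L^{-2\alpha}\varphi_0(Lt)-\varphi_0(t)$ has bandwidth $L/2$ and $L^2(\R)$ norm $O(1)$. So $\varphi_\mu$ is admissible, with bandwidth $L^2$ and $\|\varphi_\mu\|_2=O(1)$.

\subsubsection{Bias}

We claim that $g(L\chi(t))e^{-\sqrt Lt^2}-g(Lt)\to0$ uniformly on $\R$. Since $\chi(t)=t+O(t^3)$, the convergence is uniform for $|t|\le T/L$, for each fixed $T$. Choose $t_0>0$ such that $|\chi(t)|\ge|t|/2$ for $|t|\le t_0$. For $T/L\le|t|\le t_0$, both terms are at most $\sup_{|x|\ge T/2}|g(x)|$, which is small for large $T$. For $|t|\ge t_0$, both terms tend to zero uniformly. This proves the claim.

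Consequently $L^{2\alpha}(R-\varphi_\mu)(t)=(R-g)(Lt)+o(1)$ uniformly in $t$. Since $R-g$ vanishes at infinity, for each fixed $\delta>0$,
\[
\Big|\sum_i(R-\varphi_\mu)(t_i)\Big|\le\big(\|R-g\|_\infty\,\mu_y([0,\delta])+o(1)\big)\frac d{L^{2\alpha}}.
\]
The map $\mu'\mapsto\mu'([0,\delta])$ is upper semicontinuous, and $\mu([0,\delta])\to\theta_1$ as $\delta\to0$. Taking $\delta$ and then $\mathcal N_\mu$ small gives the bias bound.

\subsubsection{Variance}

On the line $\im s=1$, \eqref{eq:kernel} gives $V_{\mu'}\le1/4$ for every $\mu'\in\mathcal M$. The rest of $\Gamma$ lies in a compact arc off the real axis, where $V_{\mu'}(s)$ is jointly continuous in $(\mu',s)$. Since $V_\mu<1$ on $\Gamma$, we may shrink $\mathcal N_\mu$ so that $V_{\mu'}\le1$ on $\Gamma$ for all $\mu'\in\mathcal N_\mu$.

On $\Gamma$ we have $|g(L\chi)|+|g'(L\chi)|\le Ce^{bhL}=Cd^{bh}$, and $\chi'$ is bounded. Hence $\|\psi'\|_{L^2(\Gamma)}\le d^{bh+o(1)}$. We also have $\|(R-R_L)'\|_{L^2(\Gamma)}\le d^{1/2+o(1)}$. This follows from the bandwidth $L/2$, using Plancherel's theorem on the line $\im s=1$ and Fourier inversion on the compact arc. Lemma~\ref{lem:contour} now gives
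\[
\Var\widehat\varphi_\mu\le d^{\max(1,\,2bh)+o(1)}.
\]
Since $bh<1$, Lemma~\ref{lem:local} follows. \qed

\subsection{Technical lemmas}

\subsubsection{A Gaussian isometry}

\begin{lemma}\label{lem:iso}
Let $Y=\operatorname{diag}(y)\succeq0$ be of any size, and let $G$ be a matrix of the same size with independent standard complex Gaussian entries. If $\Phi(\lambda)$ grows at most exponentially in $|\lambda|$, then
\[
\E\Big|\sum_\lambda\Phi(\lambda)P_{Y+\sqrt YG}(\lambda)\Big|^2=\sum_\lambda|\Phi(\lambda)|^2P_y(\lambda).
\]
\end{lemma}

\begin{proof}
Write $Z=Y+\sqrt YG=\sqrt YG'$ with $G'=\sqrt Y+G$. The law of $G'$ has density $e^{-\tr Y}|e^{\tr(\sqrt YG')}|^2$ relative to that of $G$. This cancels the exponential factors in $P_Z$, so
\[
\E\big[P_Z(\lambda)\overline{P_Z(\lambda')}\big]=e^{-\tr Y}\frac{f^\lambda f^{\lambda'}}{|\lambda|!\,|\lambda'|!}\,\E\Big[s_\lambda(\sqrt YG)\overline{s_{\lambda'}(\sqrt YG)}\Big].
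\]
By phase invariance, this vanishes unless $|\lambda|=|\lambda'|=m$ for some $m$. We have $s_\lambda(X)=\tr(\Pi_\lambda X^{\otimes m})/f^\lambda$, where $\Pi_\lambda$ is the isotypic projector. For $B,B'$ commuting with all permutations of the tensor factors, Wick's formula gives
\[
\E\big[\tr(BG^{\otimes m})\overline{\tr(B'G^{\otimes m})}\big]=m!\,\tr(BB'^\dagger).
\]
Hence $\E[P_Z(\lambda)\overline{P_Z(\lambda')}]=\delta_{\lambda\lambda'}P_y(\lambda)$. The series in the statement converges both pointwise and in $L^2$, which proves the lemma.
\end{proof}

\subsubsection{Variance bounds}\label{sec:var}

For $\mathbf i\in[d]^j$, let $m_k(\mathbf i)$ be the number of entries equal to $k$. For a tensor $b$ indexed by $[d]^j$, define the norm
\[
\|b\|_*^2=\sum_{\mathbf i}|b(\mathbf i)|^2\prod_km_k(\mathbf i)!.
\]
Let $w(s)\in\C^d$ have entries $w_i(s)=d^{-1/2}t_i/(s^2-t_i^2)$, so that $\|w(s)\|_2^2=V_{\mu_y}(s)$. Appending $k$ to $\mathbf i$ multiplies the weight by $m_k(\mathbf i)+1$. By induction and \eqref{eq:kernel},
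\begin{equation}\label{eq:tensor}
\|w(s)^{\otimes j}\|_*^2\le\prod_{l=0}^{j-1}\big(\|w\|_2^2+l\|w\|_\infty^2\big)\le V_{\mu_y}(s)\Big(V_{\mu_y}(s)+\frac j{4d(\im s)^2}\Big)^{j-1}.
\end{equation}

\begin{lemma}\label{lem:var}
For admissible $\varphi$, we have $\Var\widehat\varphi\le\sum_{j\ge1}\|b_j\|_*^2$, where
\[
b_j(\mathbf i)=\frac1{2\pi\mathrm i}\int\varphi'(s)\prod_{l=1}^jw_{i_l}(s)\,\mathrm ds.
\]
The integral is along any path from $T$ to $-T$ through the upper half-plane, with $T>\max_lt_{i_l}$.
\end{lemma}

\begin{proof}
By \eqref{eq:unbiased} and Lemma~\ref{lem:iso}, $\E\widehat\varphi^2=\E|\tr p(Y+\sqrt YG)|^2$. For small $G$,
\[
\tr p(Y+\sqrt YG)-\tr p(Y)=-\frac1{2\pi\mathrm i}\oint p'(z)\log\det\big(I-(z-Y)^{-1}\sqrt YG\big)\,\mathrm dz.
\]
Expand the logarithm and substitute $z=ds^2$. The part of degree $j$ in $G$ is $j^{-1}\sum_{\mathbf i}b_j(\mathbf i)G_{\mathbf i}$, where $G_{\mathbf i}=G_{i_1i_2}\cdots G_{i_ji_1}$. Parts of different degrees are orthogonal, and the constant term is $\E\widehat\varphi$.

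By Wick's formula, $\E[G_{\mathbf i}\overline{G_{\mathbf i'}}]$ is nonnegative. It vanishes unless $\mathbf i'$ is a rearrangement of $\mathbf i$, and in that case $b_j(\mathbf i')=b_j(\mathbf i)$. Its sum over $\mathbf i'$ counts the orderings of the $j$ labelled edges $(i_l,i_{l+1})$ that form a closed walk. Such an ordering is determined by its first edge and by a bijection from incoming to outgoing edges at each vertex. So the sum is at most $j\prod_km_k(\mathbf i)!$. The part of degree $j$ therefore has second moment at most $\|b_j\|_*^2/j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Fix $\mathbf i\in[d]^j$ with $j\ge2$, and put $\tau=\max_lt_{i_l}$ and $T=2(\tau+j)$. Integrate along the polygon with vertices $T$, $T+\mathrm ij$, $-T+\mathrm ij$, $-T$. On this path $|s|\le3(\tau+j)$ and $\sqrt d\,|w_{i_l}|\le1/(2j)$. Also $d\int|w_{i_1}w_{i_2}||\mathrm ds|=O(1)$, by \eqref{eq:kernel} and the Cauchy--Schwarz inequality. Hence
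\[
|b_j(\mathbf i)|\le C_1^j\,j^{-j}d^{-j/2}(1+\tau)^a
\]
for a constant $C_1$. The same holds for $j=1$, since $|b_1(i)|=|\varphi'(t_i)|/(2\sqrt d)$. The weights are at most $j!$, and $(1+\tau)^{2a}\le\sum_l(1+t_{i_l})^{2a}$. Thus
\[
\|b_j\|_*^2\le j\cdot j!\,C_1^{2j}j^{-2j}\cdot\frac1d\sum_i(1+t_i)^{2a},
\]
which is summable in $j$.
\end{proof}

By a \emph{contour} we mean a curve $\Gamma=\{x+\mathrm iv(x):x\in\R\}$, where $v:\R\to(0,1]$ is smooth, even, and equal to $1$ outside a compact set.

\begin{lemma}\label{lem:contour}
Fix a contour $\Gamma$. Let $\varphi\in L^2(\R)$ be admissible with bandwidth $L^2$, and suppose that $V_{\mu_y}\le1$ on $\Gamma$. Then, for large $d$,
\[
\Var\widehat\varphi\le C_\Gamma\big(L^3\|\varphi'\|_{L^2(\Gamma)}^2+\|\varphi\|_2^2\big).
\]
\end{lemma}

\begin{proof}
On horizontal strips, $\varphi'$ is bounded and $w(s)\to0$ at infinity. So the path in Lemma~\ref{lem:var} may be replaced by $\Gamma$, or by any horizontal line in the upper half-plane. Along either,
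\[
\|b_j\|_*^2\le\int|\varphi'|^2|\mathrm ds|\cdot\int\|w^{\otimes j}\|_*^2|\mathrm ds|.
\]
For $j\le L^3$, use $\Gamma$. By \eqref{eq:tensor}, $\|w^{\otimes j}\|_*^2\le2V_{\mu_y}$ there for large $d$. By \eqref{eq:kernel} and the hypothesis, $\int_\Gamma V_{\mu_y}|\mathrm ds|=O(1)$.

For $j>L^3$, use the line $\im s=\sqrt{1+j/d}$. The last bracket in \eqref{eq:tensor} is then at most $1/4$. Plancherel's theorem gives
\[
\|b_j\|_*^2\le\pi L^4e^{2L^2(1+j/d)}4^{1-j}\|\varphi\|_2^2.
\]
The sum of these terms over $j>L^3$ is $o(\|\varphi\|_2^2)$.
\end{proof}

\subsubsection{Approximation and conformal mapping}

Fix $\omega\in\mathcal S_1$ with $0\le\omega\le1$ and $\omega(0)=1$, and write $\omega_\delta(t)=\omega(\delta t)$.

\begin{lemma}\label{lem:bern}
For $b\ge1$, we have $\inf_{g\in\mathcal S_b}\|R-g\|_\infty=\beta b^{-2\alpha}$.
\end{lemma}

\begin{proof}
Let $b'\ge1/2$. By rescaling the definition of $\beta$, the distance from $R$ to the entire functions of type at most $b'$ is $\beta b'^{-2\alpha}$. This gives the lower bound. For the upper bound, take $b'<b$ and a nearly optimal $g$, which we may assume even and real. It is bounded on $\R$, so $g\omega_\delta\in\mathcal S_b$ when $\delta\le b-b'$. Moreover,
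\[
\|R-g\omega_\delta\|_\infty\le\|R-g\|_\infty+\|R(1-\omega_\delta)\|_\infty.
\]
Let $\delta\to0$ and then $b'\to b$.
\end{proof}

\begin{lemma}\label{lem:conf}
Let $\mu\in\mathcal M$ and $h>\sqrt{\gamma\theta_2}/2$. There are a contour $\Gamma$ and an odd rational function $\chi$ such that $V_\mu<1$ and $|\im\chi|\le h$ on $\Gamma$. Moreover, $\chi$ is real on $\R$, bounded on $|\im s|\le3$, and satisfies $\chi'(0)=1$.
\end{lemma}

\begin{proof}
Let $\mu^+$ be $(1+u)\mu$ plus an atom of mass $u$ at $\sqrt u/2$. Then $V_{\mu^+}(0)>1$, and Fact~\ref{fact:gamma} gives $h(U_{\mu^+})<h$ for small $u>0$. Consider the simply connected domains
\[
U^\delta=\{V_{\mu^+}>1\}\cup\{|\im s|<\delta\}\cup\{|\re s|>1/\delta,\ |\im s|<2\}.
\]
As $\delta\to0$, they decrease to $\{V_{\mu^+}>1\}\cup\R$. The interior of this set is $\{V_{\mu^+}>1\}$, by monotonicity in $|\im s|$. Carath\'eodory's kernel theorem gives $h(U^\delta)\to h(U_{\mu^+})$. Fix $\delta$ with $h(U^\delta)<h$.

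Let $f$ map $U^\delta$ conformally onto the unit disc, with $f(0)=0$ and $f'(0)>0$. By symmetry, $f$ is odd and real on $\R$. For $r<1$ close to $1$, the function $\chi_0=\operatorname{artanh}(rf)/(rf'(0))$ is bounded and satisfies
\[
\chi_0'(0)=1,\qquad |\im\chi_0|\le h(U^\delta)/r<h.
\]

For $x\in\R$, consider the heights $v\in(0,1]$ with $x+\mathrm iv\in U^\delta$ and $V_\mu(x+\mathrm iv)<1$. They form an interval. It is nonempty because $\{V_\mu\ge1\}\cup\R\subset U^\delta\cap\{|\im s|\le1/2\}$, and it contains $1$ for large $|x|$. A height that works at $x$ also works near $x$. A partition of unity therefore gives a contour $\Gamma$ on which $V_\mu<1$, with $S=\{|\im s|\le v(\re s)\}\subset U^\delta$.

For $u'>0$ small, put $\chi_1(s)=\chi_0(s)/(1+u's^2)$. This function is continuous on $S\cup\{\infty\}$. It satisfies $\sup_S|\im\chi_1|<h$, because $(1+u's^2)^{-1}=(1+u'(\re s)^2)^{-1}+O(\sqrt{u'})$ on $S$. The complement of $S\cup\{\infty\}$ in the Riemann sphere has two components, which contain $4\mathrm i$ and $-4\mathrm i$. By the theorems of Mergelyan and Runge, $\chi_1$ is a uniform limit on $S\cup\{\infty\}$ of rational functions with poles only at $\pm4\mathrm i$. Take a close approximant, symmetrize it to be odd and real, and divide it by its derivative at $0$.
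\end{proof}

\section{The Lower Bound}

The next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Failure below the threshold]\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:main}(b), every estimator using $n=\lfloor(1-c)N\rfloor$ copies has worst-case success probability at most $1/2+o(1)$.
\end{theorem}

\subsection{The hard instances}

Adding a nonnegative entry to a list is a form of post-processing. For every complex list $y$ and every $u\ge0$,
\begin{equation}\label{eq:markov}
P_{(y,u)}=P_y\mathcal K_u,\qquad \mathcal K_u(\lambda,\lambda')=e^{-u}s_{\lambda'/\lambda}(u)\,\frac{f^{\lambda'}/|\lambda'|!}{f^\lambda/|\lambda|!}.
\end{equation}
This is the branching rule for Schur polynomials. The kernel $\mathcal K_u$ is stochastic by the skew Cauchy identity \cite[I.5]{Mac95}, so it contracts the $\ell_1$ norm.

We need two further lemmas, proved in Sections~\ref{sec:screen} and~\ref{sec:priors}.

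\begin{lemma}[Screening]\label{lem:screen}
Let $\mu=\sum_{k=1}^qm_k\delta_{\sqrt{a_k}}$, with $m_k>0$, distinct $a_k>0$, and $V_\mu(0)>1$. Let $y^*$ be the list that contains $da_k$ with multiplicity $d_k=\lfloor m_kd\rfloor$. Then $\|P_{(y^*,\,ds^2)}\|_1=O(1)$ as $d\to\infty$, uniformly for $s$ in compact subsets of $U_\mu$.
\end{lemma}

\begin{lemma}[Two priors]\label{lem:priors}
For $\eta\in(0,1/4)$, there are probability measures $\nu_0,\nu_1$ on $\R$, with all moments finite, such that
\[
\int|x|^{2\alpha}\,\mathrm d(\nu_0-\nu_1)\ge2(1-\eta)\beta,\qquad
\Big|\int\Psi\,\mathrm d(\nu_0-\nu_1)\Big|\le Ce^{-(1-\eta)\sigma}\sup|\Psi|.
\]
The second bound holds for all $\sigma\ge1$ and all bounded holomorphic $\Psi$ on $\{|\im x|<\sigma\}$.
\end{lemma}

Fix a small $\eta>0$. Let $(\theta_1,\theta_2,\theta_3)$ attain $A_\alpha$ in \eqref{eq:AB} if $\alpha<1$, and $B_\alpha$ if $\alpha>1$. Note that $\theta_3=0$ in the first case. By Fact~\ref{fact:gamma}, choose a finitely supported $\mu$ of mass $\theta_2$ for which $h=h(U_\mu)$ satisfies $4h^2\ge(1-\eta)\gamma\theta_2$.

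Let $f$ map the unit disc conformally onto $U_\mu$, with $f(0)=0$ and $f'(0)=4h/\pi$. Put
\[
\sigma=(1+2\eta)L,\qquad s(x)=f\Big((1-\eta)\tanh\frac{\pi x}{4\sigma}\Big).
\]
The function $s$ maps $\{|\im x|<\sigma\}$ into a fixed compact subset of $U_\mu$. For real $x$, it is real and satisfies
\begin{equation}\label{eq:s}
|\sigma s(x)|\le C|x|,\qquad \sigma s(x)\to(1-\eta)hx\quad(d\to\infty).
\end{equation}
Under hypothesis $b\in\{0,1\}$, the random list $y\in[0,\infty)^d$ consists of:
\begin{itemize}
\item the screen $y^*$ of Lemma~\ref{lem:screen};
\item $\lfloor\theta_1d\rfloor-1$ entries $d\,s(x_i)^2$, where the $x_i$ are independent with law $\nu_b$;
\item $\lfloor\theta_3d\rfloor+1$ equal entries with sum $n+n^{2/3}$;
\item zeros in all remaining positions.
\end{itemize}
We observe $\lambda\sim P_y$. Put $n_y=\sum_iy_i$ and $\rho=\operatorname{diag}(y)/n_y$.

\subsection{Main proof}

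\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The hypotheses are indistinguishable.}
Let $\Phi$ be finitely supported with $|\Phi|\le1$. By Lemma~\ref{lem:screen}, the holomorphic function $\Psi(x)=\sum_\lambda\Phi(\lambda)P_{(y^*,\,ds(x)^2)}(\lambda)$ is $O(1)$ on $|\im x|<\sigma$. Lemma~\ref{lem:priors} gives
\[
\Big\|\int P_{(y^*,\,ds(x)^2)}\,\mathrm d(\nu_0-\nu_1)(x)\Big\|_1=O\big(d^{-(1-\eta)(1+2\eta)}\big)=o(1/d).
\]
By \eqref{eq:markov}, this bound survives the addition of any nonnegative entries. Since $P_y$ is symmetric in $y$, we can change the laws of the $x_i$ from $\nu_0$ to $\nu_1$ one at a time. The two laws of $\lambda$ are therefore at total variation distance $o(1)$.

\textbf{The power sums are separated.}
By \eqref{eq:s}, dominated convergence and Lemma~\ref{lem:priors}, the two means of $\sum_iy_i^\alpha$ differ by at least
\begin{equation}\label{eq:gap}
(2-O(\eta))\,\beta\,\theta_1d^{1+\alpha}(h/L)^{2\alpha}\ge(2-O(\eta))\,\theta_1\theta_2^\alpha\,n^\alpha\Delta
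\end{equation}
for large $d$. Under each hypothesis, the standard deviation is $O(d^{1/2+\alpha}L^{-2\alpha})=o(n^\alpha\Delta)$.

\textbf{An entropy estimator gives a test.}
The entries of the first two groups are $O(d)$, and the hypotheses of the theorem imply $n/d^2\to\infty$. Hence $n_y=(1+o(1))n$. Given $y$, we have $|\lambda|\sim\mathrm{Poi}(n_y)$, so $|\lambda|\ge n$ with probability $1-o(1)$.

In that event, prepare the maximally mixed state on the $\lambda$-isotypic subspace of $(\C^d)^{\otimes|\lambda|}$, and give $n$ of its registers to the estimator. By Schur--Weyl duality, conditionally on $y$ and $|\lambda|$, the input is the average of $(U\rho U^\dagger)^{\otimes n}$ over a Haar-random unitary $U$. So the estimator succeeds with at least its worst-case probability.

Convert its output into an estimate $\widehat F$ of $F$. Put $F_*=1$ if $\alpha<1$, and $F_*=(\theta_3d)^{1-\alpha}$ if $\alpha>1$. In both cases, \eqref{eq:N} reads
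\begin{equation}\label{eq:star}
|1-\alpha|\,\eps F_*=(n/N)^\alpha\,\theta_1\theta_2^\alpha\Delta.
\end{equation}
The third group contributes $(1+o(1))F_*$ to $F$. The others contribute $O(d(d/n)^\alpha)=O(\eps L^{2\alpha}F_*)$. Thus $F=O(L^{2\alpha}F_*)$ always. In the R\'enyi case we have, more precisely, $F=(1+o(1))F_*$ and $\eps\to0$. For either entropy, success therefore implies
\[
|\widehat F-F|\le(1+o(1))|1-\alpha|\,\eps F_*.
\]

Since $M=o(N)$, the quantity $n\eps^2$ is at least a positive power of $d$. Hence $n^{-1/2}F=o(\eps F_*)$. Also $|\lambda|/n_y=1+O(n^{-1/2})$ in probability, and $\sum_iy_i^\alpha=n_y^\alpha F$. By \eqref{eq:star}, outside an event of probability $o(1)$, success implies
\[
\Big||\lambda|^\alpha\widehat F-\sum_iy_i^\alpha\Big|\le\big((1-c)^\alpha+o(1)\big)\,\theta_1\theta_2^\alpha\,n^\alpha\Delta.
\]
For small $\eta$, this is below half the gap \eqref{eq:gap} by a constant factor. Compare $|\lambda|^\alpha\widehat F$ with the midpoint of the two means. This test identifies $b$ with probability at least the estimator's worst-case success probability minus $o(1)$. By the first step, no test identifies a uniformly random $b$ with probability above $1/2+o(1)$.
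\end{proof}

\subsection{Proof of the screening lemma}\label{sec:screen}

Define $W(z)\in\C^q$ by $W_k(z)=\sqrt{m_ka_k}/(z-a_k)$. Let $D=\{z:\|W(z)\|_2>1\}$, including the poles $a_k$. Since $\|W(s^2)\|_2^2=V_\mu(s)$, we have $s^2\in D$ for $s\in U_\mu$. For matrices $C_1,\dots,C_q$, put
\[
T_j=\sum_{\mathbf l\in[q]^j}|\tr(C_{l_1}\cdots C_{l_j})|^2.
\]
We will move one entry of the screen to a complex position by a perturbation of bounded rank. The first lemma below constructs the perturbation, and the second bounds its cost.

\begin{lemma}\label{lem:det}
For each $\zeta_0\in D$, there are $a\in\{a_1,\dots,a_q\}$, an integer $p$, constants $r>1$ and $B$, and a neighbourhood of $\zeta_0$ with the following property. For each $\zeta$ in the neighbourhood, some $p\times p$ matrices $C_k$ satisfy $T_j\le Bj^2r^{-2j}$ for all $j\ge1$, and
\begin{equation}\label{eq:det}
\det\Big(I-\sum_kW_k(z)C_k\Big)=\frac{z-\zeta}{z-a}.
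\end{equation}
\end{lemma}

\begin{lemma}\label{lem:moment}
Suppose that $p\times p$ matrices $C_k$ satisfy \eqref{eq:det}, and that $d_k>p$ for all $k$. Obtain $y'$ from $y^*$ by replacing one entry $da$ with $d\zeta$. Then
\[
\|P_{y'}\|_1^2\le\exp\Big(\sum_{j\ge1}\frac{\vartheta^jT_j}j\Big),\qquad \vartheta=\max_k\frac{m_kd}{d_k-p}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
We have $\vartheta\to1$ as $d\to\infty$. So the two lemmas give $\|P_{y'}\|_1=O(1)$, uniformly for $\zeta$ near any given point of $D$. By \eqref{eq:markov}, $P_{(y^*,\,d\zeta)}=P_{y'}\mathcal K_{da}$ obeys the same bound. A compact subset of $D$ is covered by finitely many such neighbourhoods.
\end{proof}

\subsection{Technical lemmas}

\subsubsection{A determinantal representation}

We use two standard consequences of Cartan's Theorem B \cite[Chapter VII]{Hor90}. Let $\mathcal X$ be the common zero set, in an open ball of $\C^q$, of holomorphic functions $Q_k$ whose differentials are linearly independent along $\mathcal X$. Then every holomorphic function on $\mathcal X$ extends holomorphically to the ball. Also, every holomorphic function on the ball that vanishes on $\mathcal X$ equals $\sum_kg_kQ_k$ for some holomorphic $g_k$.

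\begin{proof}[Proof of Lemma~\ref{lem:det}]
\textbf{Extension from a curve.}
The set $D$ is bounded, and $\|W\|_2^2$ is subharmonic away from its poles. By the maximum principle, the component of $D$ containing $\zeta_0$ contains a pole $a=a_{k_0}$. Join $a$ to $\zeta_0$ by a path in $D$. On this path, $\|W\|_2>r_1$ for some $r_1>1$.

For $x\in\C^q$, put $u_k=x_k/\sqrt{m_ka_k}$. The curve $\{W(z)\}$, including $W(\infty)=0$, is the common zero set of
\[
Q_k(x)=(a_1-a_k)u_1u_k-u_1+u_k,\qquad 2\le k\le q.
\]
On this set $\partial Q_k/\partial u_k=1+(a_1-a_k)u_1\ne0$, so the differentials are independent. Let $\mathcal X$ be the part of the curve in the ball $\|x\|_2<r_1$. The affine function $\ell_\zeta(x)=1-(\zeta-a)u_{k_0}$ equals $(z-\zeta)/(z-a)$ at $x=W(z)$.

The function $W(z)\mapsto\int_a^{\zeta_0}(v-z)^{-1}\mathrm dv$, with the integral along the chosen path, is holomorphic on $\mathcal X$. It vanishes at $0$, and its exponential is $\ell_{\zeta_0}$. Extend it to a holomorphic function $H$ on the ball. Then
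\[
e^H-\ell_{\zeta_0}=\sum_kg_kQ_k
\]
for some holomorphic functions $g_k$ on the ball.

\textbf{A noncommutative polynomial.}
Fix $r\in(1,r_1)$. Consider power series $\Xi=\sum_j\Xi_j$ in $q$ noncommuting variables, where $\Xi_j\in(\C^q)^{\otimes j}$ is the part of degree $j$. Those with $\|\Xi\|:=\sum_jr^j\|\Xi_j\|_2<\infty$ form a Banach algebra.

Represent $H$, $g_k$, $Q_k$ and $\ell_\zeta$ by their symmetric Taylor tensors. A symmetric tensor of degree $j$ has norm at most $\binom{j+q-1}j^{1/2}$ times the supremum of its polynomial on the unit sphere. By Cauchy's estimates, all these series lie in the algebra. Computing in the algebra, put
\[
\Xi=e^H-\ell_{\zeta_0}-\sum_kg_kQ_k.
\]
Each homogeneous part of $\Xi$ vanishes at scalar arguments. With a superscript denoting truncation in degree, define the polynomial
\[
\Lambda_\zeta=\ell_\zeta+\sum_kg_k^{\le m}Q_k+\Xi^{\le m}.
\]
It has degree at most $m+2$ and constant term $1$, and $\Lambda_\zeta(W(z))=(z-\zeta)/(z-a)$.

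As $m\to\infty$, we have $\Lambda_{\zeta_0}\to e^H$. So we can fix $m$ such that $\|e^{-H}\Lambda_\zeta-1\|\le1/2$ for all $\zeta$ near $\zeta_0$. The series $H_\zeta=H+\log(e^{-H}\Lambda_\zeta)$ has no constant term and has norm at most $\|H\|+1$. For every tuple $X$ of sufficiently small matrices,
\[
\det\Lambda_\zeta(X)=\exp\tr H_\zeta(X).
\]

\textbf{Linearization.}
Index the rows and columns of $C_k$ by the words $\mathbf u$ of length at most $m+1$. Set $(C_k)_{\mathbf u,\mathbf uk}=1$ when $|\mathbf u|\le m$. Let $(C_k)_{\mathbf u,\emptyset}$ be minus the coefficient of the word $\mathbf uk$ in $\Lambda_\zeta$. All other entries are zero.

In $I-\sum_kC_k\otimes X_k$, the block indexed by nonempty words is unipotent, and its Schur complement is $\Lambda_\zeta(X)$. Hence $\det(I-\sum_kC_k\otimes X_k)=\det\Lambda_\zeta(X)$. Scalar arguments give \eqref{eq:det}. Taking logarithms and comparing terms of degree $j$ gives
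\[
\sum_{\mathbf l\in[q]^j}\tr(C_{l_1}\cdots C_{l_j})\tr(X_{l_1}\cdots X_{l_j})=-j\tr\big((H_\zeta)_j(X)\big).
\]
Traces of cyclically inequivalent words are linearly independent as functions on matrices of arbitrary size. Therefore the tensor $(\tr(C_{l_1}\cdots C_{l_j}))_{\mathbf l}$ is $-j$ times the cyclic average of $(H_\zeta)_j$. It follows that $T_j\le j^2r^{-2j}(\|H\|+1)^2$.
\end{proof}

\subsubsection{A second moment bound}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $Y=\operatorname{diag}(y^*)$. Let $J_k$ be independent Haar-random isometries from $\C^p$ into the eigenspaces of $Y$ with eigenvalues $da_k$. Put
\[
E=\sum_{k,l}\sqrt{m_ld}\;J_kC_lJ_l^\dagger.
\]
Sylvester's determinant identity gives
\[
\det(dz-Y-\sqrt YE)=\det(dz-Y)\det\Big(I-\sum_kW_k(z)C_k\Big).
\]
By \eqref{eq:det}, the matrix $Y+\sqrt YE$ always has spectrum $y'$.

Let $\Phi$ be finitely supported with $|\Phi|\le1$. Expand the entire function
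\[
\sum_\lambda\Phi(\lambda)P_{Y+\sqrt YG}(\lambda)=\sum_{j\ge0}\langle g_j,G^{\otimes j}\rangle
\]
with symmetric tensors $g_j$. Lemma~\ref{lem:iso} and Wick's formula give $\sum_jj!\|g_j\|_2^2\le1$. Substitute $G=E$, average over $E$, and apply the Cauchy--Schwarz inequality. Taking the supremum over $\Phi$ yields
\begin{equation}\label{eq:fock}
\|P_{y'}\|_1^2\le\sum_{j\ge0}\frac1{j!}\big\|\E[E^{\otimes j}]\big\|_2^2.
\end{equation}

For $\mathbf l\in[q]^j$, write $J_{\mathbf l}=\bigotimes_iJ_{l_i}$ and $C_{\mathbf l}=\bigotimes_iC_{l_i}$. Let $S_{\mathbf l}$ be the stabilizer of $\mathbf l$ in the symmetric group $S_j$. The $(\mathbf k,\mathbf l)$ block of $E^{\otimes j}$ is $\prod_i\sqrt{m_{l_i}d}\cdot J_{\mathbf k}C_{\mathbf l}J_{\mathbf l}^\dagger$. By phase invariance, its mean vanishes unless $\mathbf k$ is a rearrangement of $\mathbf l$. These rearrangements correspond to the cosets $\tau S_{\mathbf l}$, with $J_{\mathbf k}=\tau J_{\mathbf l}\tau^{-1}$. For each one,
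\[
\big\|\E[J_{\mathbf k}C_{\mathbf l}J_{\mathbf l}^\dagger]\big\|_2=\big\|\E[J_{\mathbf l}XJ_{\mathbf l}^\dagger]\big\|_2,\qquad X=\tau^{-1}C_{\mathbf l}.
\]

By Schur--Weyl duality, the last expectation lies in the span of the permutation operators $\upsilon\in S_{\mathbf l}$. Its inner products with them form the vector $x_\upsilon=\tr(\upsilon^{-1}X)$. Its squared norm is therefore $x^\dagger\mathsf G^+x$, where $\mathsf G^+$ is the pseudoinverse of the Gram matrix $\mathsf G$ of these operators.

On the isotypic component of $\C[S_{\mathbf l}]$ indexed by partitions $(\lambda^1,\dots,\lambda^q)$, the matrix $\mathsf G$ is the scalar $\prod_k\prod_{(i,i')\in\lambda^k}(d_k+i'-i)$ \cite{CS06}. Since $X$ acts on $(\C^p)^{\otimes j}$, the vector $x$ lies in the components where every $\lambda^k$ has at most $p$ rows. There the scalar is at least $\prod_i(d_{l_i}-p)$. Summing over cosets and over $\mathbf l$, we obtain
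\[
\big\|\E[E^{\otimes j}]\big\|_2^2\le\vartheta^j\sum_{\upsilon\in S_j}\sum_{\mathbf l}|\tr(\upsilon C_{\mathbf l})|^2=\vartheta^j\sum_{\upsilon\in S_j}\ \prod_{\text{cycles }o\text{ of }\upsilon}T_{|o|}.
\]
Insert this into \eqref{eq:fock} and apply the exponential formula for cycles of permutations.
\end{proof}

\subsubsection{The two priors}\label{sec:priors}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
Apply the Hahn--Banach theorem in the even part of $C_0(\R)$, together with Lemma~\ref{lem:bern}. This gives an even signed measure $\nu$ of total variation $1$ that annihilates $\mathcal S_1$ and has $\int R\,\mathrm d\nu=\beta$. Its Fourier transform vanishes on $[-1,1]$.

For small $\delta\le\eta$, put $\nu'=\omega_\delta\nu$. All its absolute moments are finite. Both $\omega_\delta$ and $\varphi_0\omega_\delta$ lie in $\mathcal S_1$. Hence $\nu'(\R)=0$ and
\[
\int|x|^{2\alpha}\,\mathrm d\nu'=\int R\,\omega_\delta\,\mathrm d\nu\ge(1-\eta)\beta.
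\]
Write its Jordan decomposition as $\nu'=m(\nu_0-\nu_1)$, where $\nu_0,\nu_1$ are probability measures and $0<m\le1/2$. The first claim follows.

For the second, use $|\omega_\delta(x)|\le C(1+|x|)^{-2}e^{\delta|\im x|}$. Shifting the line of integration shows that the Fourier transform of $\Psi\omega_\delta$ at $\xi$ is at most $Ce^{\delta\sigma-\sigma|\xi|}\sup|\Psi|$ in absolute value. By Fourier inversion, only the frequencies $|\xi|>1$ contribute to $\int\Psi\omega_\delta\,\mathrm d\nu$. Their total contribution is $O(e^{-(1-\delta)\sigma}\sup|\Psi|)$.
\end{proof}

\end{document}
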